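# Dominating families of segments for a d.c. biobjective location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiobnoxious facility is to be placed in a compact convex subset of the unit square, so as to minimize a convex 1-Lipschitz service cost and maximize the Euclidean distance to a closed set of residents. A finite ε-dominating set for this problem may need on the order of $1/\varepsilon$ points. We ask how many line segments are needed instead, when the objectives are interpolated linearly along each segment. In the worst case the answer is $\Theta(\varepsilon^{-4/5})$, with constants that depend neither on the clients nor on the residents. If the residents form a fixed number of convex regions, even a single point, the worst case is $\Theta(\varepsilon^{-3/4})$. The lower bounds also apply to the number of bits in any description of the trade-off curve. In three dimensions no exponent smaller than 1 is valid.

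**Key words:** Biobjective programming; Semiobnoxious facility location; ε-dominating sets; D.C. curves

## 1. Introduction

A facility that serves some people and harms others is to be located at a point $x$ of a planar region $S$. Two criteria are in conflict.

**Criterion 1:** Keep a convex service cost $T_1(x)$ small.

**Criterion 2:** Keep the distance $T_2(x)$ to the nearest resident large.

This gives the problem
$$\min_{x\in S}\,(T_1(x),-T_2(x)).\tag{1.1}$$

For special costs, the trade-off curve of (1.1) can be traced exactly with Voronoi diagrams (Ohsawa, 2000; Ohsawa and Tamura, 2003), in a number of pieces that depends on the number of clients and residents. For general costs, Blanquero and Carrizosa (2002) construct a finite ε-dominating set by univariate d.c. optimization (see also Carrizosa et al., 1997). A grid in the outcome plane shows that $O(1/\varepsilon)$ points suffice, as in Papadimitriou and Yannakakis (2000). This cannot be improved for finite sets, as the example $T_1=T_2=|x|$ shows.

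Segments can be more economical than points. A convex trade-off curve is described within ε by $O(\varepsilon^{-1/2})$ of them (Fruhwirth et al., 1989; Rote, 1992), whereas an arbitrary monotone curve may need on the order of $1/\varepsilon$. Diessel (2022) uses segments of feasible solutions for nonconvex fronts, and measures his algorithm against the number that the instance requires. We ask what this number can be for (1.1).

The trade-off curves of (1.1) turn out to be simpler than arbitrary monotone curves, however complicated the data. The exact worst-case exponent is $4/5$, and it is $3/4$ for a fixed number of convex affected regions. We know of no earlier bound below $1/\varepsilon$ that is uniform in the data.

The closest earlier results concern the distance function alone. Fu (1985) bounded the size of the set of its critical values in the plane. Rataj and Zajíček (2020) proved that, for a compact planar set, these values have Minkowski dimension at most $4/5$, and that this is sharp. Our Example 4.2 is a finite variant of that phenomenon. Their result does not give our upper bounds, because corners of the trade-off curve need not come from critical points. With a single resident there is no positive critical value, and yet on the order of $\varepsilon^{-3/4}$ segments may be needed.

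The next section fixes the assumptions and states the results. Section 3 builds the segments, and Section 4 shows that their number is of the right order.

## 2. The model

We write $|\cdot|$ for the Euclidean norm and $T=(T_1,T_2)$, and we assume that:

- $S\subset[0,1]^2$ is nonempty, compact and convex.
- $T_1:\mathbb R^2\to\mathbb R$ is convex and 1-Lipschitz.
- $T_2(x)=\min_{p\in A}|x-p|$, where $A\subset\mathbb R^2$ is nonempty and closed.

The costs of Blanquero and Carrizosa (2002), built from gauges and a monotonic norm, are finite and convex. After a change of units they are 1-Lipschitz on $S$, and they can then be extended from $S$ to the plane as required. In that paper $A$ is a union of $m$ compact convex regions.

An outcome $z\in\mathbb R^2$ *ε-dominates* $z'$ if $z_1\le z_1'+\varepsilon$ and $z_2\ge z_2'-\varepsilon$. A point $x\in S$ is *efficient* if no feasible outcome other than $T(x)$ 0-dominates $T(x)$. For $x,x'\in S$, possibly equal, put $x_\lambda=(1-\lambda)x+\lambda x'$. The *chord* of the segment $[x,x']$ is the segment $[T(x),T(x')]$ in the outcome plane.

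DEFINITION 2.1. The segment $[x,x']$ is *ε-faithful* if $T(x_\lambda)$ ε-dominates $(1-\lambda)T(x)+\lambda T(x')$ for all $\lambda\in[0,1]$. A family of ε-faithful segments *ε-covers* $X\subset S$ if every outcome in $T(X)$ is ε-dominated by a point of one of its chords. A family that ε-covers $S$ is an *ε-dominating family*.

Thus the decision-maker picks a point on a chord, and the same interpolation between the two locations delivers that outcome, up to ε, or a better one. The union of the segments of an ε-dominating family is a $2\varepsilon$-dominating set in the usual sense.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute unless stated otherwise.

THEOREM 2.2. *For $0<\varepsilon\le1$ there is an ε-dominating family of at most $C\varepsilon^{-4/5}$ segments. If $A$ is a union of $m$ closed convex sets, there is one of at most $Cm^{1/4}\varepsilon^{-3/4}$ segments. In both cases the endpoints can be taken to be efficient.*

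The lower bounds hold for a weaker notion. Call $Z\subset\mathbb R^2$ an *ε-approximation* if every point of $T(S)$ is ε-dominated by a point of $Z$, and every point of $Z$ is ε-dominated by a point of $T(S)$. The union of the chords of an ε-dominating family is an ε-approximation.

THEOREM 2.3. *Let $S=[0,1]^2$ and let ε be small enough. Consider the following two kinds of instance.*

*(i) $T_1(x)=|x-a|$ for a single client $a\in\mathbb R^2$, and $A$ consists of $O(\varepsilon^{-4/5})$ points. Put $s=4/5$.*

*(ii) $T_1(x)=\max_i w_i|x-a_i|$ for finitely many clients $a_i\in\mathbb R^2$ with weights $0<w_i\le1$, and $A$ is one point. Put $s=3/4$.*

*For each kind, there is an instance in which every ε-approximation made of segments uses at least $c\varepsilon^{-s}$ of them. There are also at least $2^{c\varepsilon^{-s}}$ instances of that kind no two of which have a common ε-approximation.*

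THEOREM 2.4. *For every $s<1$ there is $c_s>0$ with the following property. For all small ε, some convex 1-Lipschitz cost on $S=[0,1]^3$, with $A=\{0\}$, has no ε-approximation made of fewer than $c_s\varepsilon^{-s}$ segments.*

## 3. The construction

We sort the efficient points by their distance to $A$. Those on the boundary of $S$ or on a sharp ridge of $T_2$ lie on a few d.c. curves. The others fall into classes, within each of which the problem is nearly convex and has bounded trade-off rates. It is enough to $C\varepsilon$-cover $S$, since ε can then be rescaled.

We will use the following subdivision twice.

LEMMA 3.1. *Let ν be a non-negative measure of mass at most $K$ on an interval of length ℓ. One can remove $O(1+\sqrt{K\ell/\varepsilon})$ points so that each remaining open interval $I$ satisfies $|I|\,\nu(I)\le\varepsilon$.*

*Proof.* Let $n=\max\{1,\lceil\sqrt{K\ell/\varepsilon}\,\rceil\}$. Remove the endpoints, $n-1$ equally spaced points and the $n$-quantiles of ν. Then $|I|\le\ell/n$ and $\nu(I)\le K/n$. □

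If a convex function has second derivative at most ν on such an $I$, then its linear interpolant between any two points of $I$ exceeds it by at most ε.

**Step 0.** Normalize and discretize.

Replace $A$ by $\{T_2\le\min_S T_2\}$. This subtracts a constant from $T_2$ on $S$, and it preserves the property of being a union of $m$ closed convex sets. We now have $0\le T_2<2$ on $S$.

For each integer $k\ge0$ for which $\{x\in S:T_2(x)\ge k\varepsilon\}$ is nonempty, minimize $T_1$ on this set, breaking ties in favour of larger $T_2$. The minimizers form a finite ε-dominating set $X$ of efficient points, so it suffices to $C\varepsilon$-cover $X$.

The points of $X$ whose $T_2$-values lie in an interval of length ℓ can always be ε-covered by $1+\ell/\varepsilon$ singletons. Indeed, in each subinterval of length ε we take the point of least cost.

**Step 1.** Split $X$ into bands.

For $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge\varepsilon$, put
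$$X_r=\{x\in X:r\le T_2(x)<2r\},\qquad W_r=\{y\in[-3,4]^2:0<T_2(y)\le3r\},$$
$$P=\operatorname{area}(W_r)\,r^{-3/2}\varepsilon^{-1/2}.$$
In Steps 2–4 we fix $r$ with $X_r\ne\emptyset$. The open disc of radius $r$ about any point of $X_r$ lies in $W_r$, so $P\ge1$.

Two functions measure the failure of $T_2$ to be linear along a segment:
$$E(x,y)=|x-y|^2-(T_2(x)-T_2(y))^2,$$
$$G(x)=|x|^2-T_2(x)^2=\max_{p\in A}\,(2p\cdot x-|p|^2).$$
We have $E\ge0$ because $T_2$ is 1-Lipschitz. The function $G$ is convex, and $2p\in\partial G(x)$ whenever $p$ is a point of $A$ nearest to $x$.

LEMMA 3.2. *For $x,x'\in X_r$ put $\rho_\lambda=(1-\lambda)T_2(x)+\lambda T_2(x')$ and $\Gamma_\lambda=(1-\lambda)G(x)+\lambda G(x')-G(x_\lambda)$. Then*
$$\rho_\lambda-\frac{E(x,x')}{4r}\le T_2(x_\lambda)\le\rho_\lambda+\frac{\Gamma_\lambda}{2r}.$$
*In particular, $[x,x']$ is $\frac{E(x,x')}{4r}$-faithful.*

*Proof.* Expanding the squares gives
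$$T_2(x_\lambda)^2=\rho_\lambda^2-\lambda(1-\lambda)E(x,x')+\Gamma_\lambda .$$
Both inequalities follow, since $E\ge0$, $\Gamma_\lambda\ge0$ and $\rho_\lambda\ge r$. The last claim also uses the convexity of $T_1$. □

**Step 2.** Divide the band into classes.

The idea of sampling on a parallel curve goes back to Dudley (1974).

PROPOSITION 3.3. *$X_r$ can be partitioned into $O(P)$ classes, within each of which $E\le16\varepsilon r$.*

*Proof.* Let $\delta=\sqrt{\varepsilon r}/4\le r/4$. By averaging, there is $\sigma\in[r/2,r]$ for which the set
$$W=\{y\in W_r:|T_2(y)-\sigma|<\delta\}$$
has area at most $4\delta\operatorname{area}(W_r)/r$.

For $x\in X_r$ choose a nearest point $p\in A$. Write $x=p+\rho u$ with $\rho=T_2(x)$ and $|u|=1$, and put $\hat x=p+\sigma u$. Note that $T_2(p+tu)=t$ for $0\le t\le\rho$. Hence the open disc of radius δ about $\hat x$ lies in $W$.

A maximal $2\delta$-separated set of points $\hat x$ therefore has $O(\operatorname{area}(W_r)/(r\delta))=O(P)$ elements. Classify each $x$ by an element of this set nearest to $\hat x$. Within a class, $|\hat x-\hat x'|\le4\delta=\sqrt{\varepsilon r}$.

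Let $x=p+\rho u$ and $x'=p'+\rho'u'$ be in the same class. On $[0,\rho]\times[0,\rho']$, the function
$$e(t,t')=E(p+tu,\,p'+t'u')=|p-p'|^2+2(p-p')\cdot(tu-t'u')+2tt'(1-u\cdot u')$$
is non-negative and affine in each variable. Consequently
$$\varepsilon r\ge|\hat x-\hat x'|^2=e(\sigma,\sigma)\ge\frac{\sigma}{\rho}\cdot\frac{\sigma}{\rho'}\,e(\rho,\rho')\ge\frac{E(x,x')}{16}.\qquad\square$$

**Step 3.** Cover the regular points.

Call $x\in X_r$ *regular* if it is interior to $S$ and any two of its nearest points in $A$ are less than $r$ apart. Otherwise call it *singular*.

LEMMA 3.4. *If $x$ is regular and $T_2(y)\le T_2(x)$, then*
$$T_1(x)-T_1(y)\le2\,(T_2(x)-T_2(y))+E(x,y)/r.$$

*Proof.* Let $\rho=T_2(x)$, and let $U$ be the compact set of unit vectors $(x-p)/\rho$ with $p\in A$ nearest to $x$. Regularity gives $u\cdot u'\ge1/2$ for $u,u'\in U$. Hence $|w|\ge1/2$ for all $w\in\operatorname{conv}U$.

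The directional derivatives at $x$ are $T_1'(x;d)=\max_{q\in\partial T_1(x)}q\cdot d$ and $T_2'(x;d)=\min_{u\in U}u\cdot d$ (Danskin, 1967). Since $x$ is efficient and interior, no $d$ makes the first negative and the second positive. By separation,
$$0\in\operatorname{conv}(\partial T_1(x)\cup(-U)).$$
As $0\notin\operatorname{conv}U$, there are $q\in\partial T_1(x)$, $w\in\operatorname{conv}U$ and $\mu\ge0$ with $q=\mu w$. From $|q|\le1$ we get $\mu\le2$.

For $u=(x-p)/\rho\in U$, the inequality $|y-p|^2\ge T_2(y)^2$ can be rewritten as
$$u\cdot(y-x)\ge T_2(y)-\rho-\frac{E(x,y)}{2\rho}.$$
The same inequality holds with $w$ in place of $u$. Combining it with $T_1(y)\ge T_1(x)+\mu\,w\cdot(y-x)$ gives the claim. □

PROPOSITION 3.5. *The regular points of $X_r$ can be $C\varepsilon$-covered by $O(P+\sqrt{Pr/\varepsilon})$ segments with endpoints in $X_r$.*

*Proof.* Keep only the regular points in each class, and let $J=O(P)$ classes remain nonempty. By Lemma 3.2, a segment joining two points of one class is $4\varepsilon$-faithful. We use only such segments.

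For class $j$, let $f_j$ be the piecewise linear function whose graph is the lower convex hull of the points $(T_2(x),T_1(x))$, with $x$ in that class. Among efficient points $T_1$ increases with $T_2$, so $f_j$ is non-decreasing.

Let $x^+$ correspond to the last vertex of $f_j$. Let $x^*$ correspond to the first vertex after which the slope exceeds 3, with $x^*=x^+$ if there is none. Put $D=T_2(x^+)-T_2(x^*)$. By Lemma 3.4,
$$3D\le T_1(x^+)-T_1(x^*)\le2D+16\varepsilon,$$
so $D\le16\varepsilon$. Thus the singleton $\{x^*\}$ $16\varepsilon$-covers the points of the class with $T_2\ge T_2(x^*)$. Take these $J$ singletons, and restrict $f_j$ to the part $I_j$ of its domain up to $T_2(x^*)$. All slopes now lie in $[0,3]$.

Let $f(\rho)=\min\{f_j(\rho):\rho\in I_j\}$. Every point $y$ not yet covered satisfies $T_1(y)\ge f(T_2(y))$. It is therefore enough to find chords that lie below $f+2\varepsilon$ over the whole domain of $f$.

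Remove the endpoints of the $I_j$ from the domain of $f$. At most $2J$ open intervals remain, and on each of them $f$ is the minimum of a fixed set of functions. On their union consider the measure
$$\nu=|f''|+\sum_jf_j''.$$
The sum has mass at most $3J$. If $f(\rho)=f_j(\rho)$, then $f'(\rho+)\le f_j'(\rho+)$ and $f'(\rho-)\ge f_j'(\rho-)$. So the positive part of $f''$ is at most $\sum_jf_j''$. Since $0\le f'\le3$, on each interval the mass of the negative part exceeds that of the positive part by at most 3. Hence ν has mass $O(J)$.

By Lemma 3.1, after removing $O(J+\sqrt{Jr/\varepsilon})$ points in all, each remaining interval $I$ satisfies $|I|\nu(I)\le\varepsilon$. Over each removed point of the domain, take an edge or vertex of a lowest $f_j$.

For a remaining interval $I$, choose $j$ such that $f=f_j$ on some subinterval of $I$. Then $|f_j'-f'|\le\nu(I)$ almost everywhere on $I$, so $f_j\le f+\varepsilon$ on $I$. Take the first and last edges of $f_j$ over $I$. If $f_j$ has vertices over $I$, also take the chord joining the first and last of them. These at most three chords span $I$, and over $I$ they lie below $f_j+\varepsilon\le f+2\varepsilon$. □

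**Step 4.** Cover the singular points.

Divide the plane into closed squares of side $r$. Each square that meets $X_r$ provides a disc of radius $r$ contained in $W_r$, and these discs have bounded overlap. So there are $O(\operatorname{area}(W_r)/r^2)$ such squares.

Fix one of them, $Q$, and move the origin to its centre. This changes $G$ only by an affine function. Every point of $A$ nearest to a point of $Q$ satisfies $|p|\le5r$. So, without changing $G$ on $Q$, we may restrict the maximum defining $G$ to such $p$. Then $G$ is convex and $10r$-Lipschitz on the plane.

By an *arc* we mean a curve
$$\gamma(t)=(t,\,f^+(t)-f^-(t)),\qquad |t|\le r/2,$$
or its image under exchange of the coordinates, where $f^+$ and $f^-$ are convex and 20-Lipschitz. The next lemma is a quantitative form of the covering argument of Zajíček (1979).

LEMMA 3.6. *The singular points in $Q$ lie on $O(1)$ arcs.*

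*Proof.* Consider the supremum of the affine functions with slope in $[-1,1]$ whose graphs lie below $S$. It is convex and 1-Lipschitz. Its graph and the three analogous graphs for the other coordinate directions contain the boundary of $S$.

Now let $x=(\xi,\zeta)\in Q$ have nearest points $p,p'$ with $|p-p'|\ge r$. After exchanging coordinates if necessary, their second coordinates differ by at least $r/2$. Between these two numbers lie consecutive multiples α and $\alpha+r/4$ of $r/4$, with $|\alpha|\le5r$. Both $2\alpha$ and $2\alpha+r/2$ are then subgradients of $G(\xi,\cdot)$ at ζ.

The functions
$$G_\alpha(t)=\min_{|t'|\le r/2}\,(G(t,t')-2\alpha t')$$
are convex and $10r$-Lipschitz. The minima defining $G_\alpha(\xi)$ and $G_{\alpha+r/4}(\xi)$ are both attained at ζ. Subtracting them gives
$$\zeta=\frac2r\,G_\alpha(\xi)-\frac2r\,G_{\alpha+r/4}(\xi).$$
So $x$ lies on an arc determined by α, and there are at most 41 values of α. □

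PROPOSITION 3.7. *The singular points of $X_r$ can be $C\varepsilon$-covered by $O(P)$ segments with endpoints in $X_r$.*

*Proof.* It suffices to cover the points of $X_r\cap Q$ on one arc γ with $O(\sqrt{r/\varepsilon})$ segments.

The function $F=T_1+G/r$ is convex and 11-Lipschitz. As in Proposition 3.1 of Blanquero and Carrizosa (2002), the function
$$\psi=F\circ\gamma+11(f^++f^-)$$
is convex. Indeed, $F$ is a supremum of affine functions with gradients of norm at most 11, and ψ is convex when $F$ is one of these.

The convex function $\psi+f^++f^-+t^2/r$ is $O(1)$-Lipschitz on $[-r/2,r/2]$. Apply Lemma 3.1 to its second derivative. This removes $O(\sqrt{r/\varepsilon})$ parameter values, and we take the points of $X_r\cap Q$ at those values as singletons. On each remaining interval $I$ we have $|I|^2\le\varepsilon r$, and each of ψ, $f^+$, $f^-$ is within ε of its linear interpolants.

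Let $x=\gamma(t)$ and $x'=\gamma(t')$ be the first and last points of $X_r\cap Q$ on $\gamma(I)$, if there are any. Since $E(x,x')\le|x-x'|^2\le C\varepsilon r$, the segment $[x,x']$ is $C\varepsilon$-faithful.

Any other such point is $y=\gamma((1-\lambda)t+\lambda t')$ for some $\lambda\in[0,1]$. It satisfies $|y-x_\lambda|\le\varepsilon$. Writing $F\circ\gamma=\psi-11(f^++f^-)$, we also get
$$F(y)\ge(1-\lambda)F(x)+\lambda F(x')-\varepsilon.$$
Hence $(1-\lambda)F(x)+\lambda F(x')-F(x_\lambda)\le12\varepsilon$.

The left side is the sum of the corresponding quantities for the convex functions $T_1$ and $G/r$. Both are non-negative, so both are at most $12\varepsilon$. With Lemma 3.2, this yields
$$T_1(y)\ge(1-\lambda)T_1(x)+\lambda T_1(x')-13\varepsilon,\qquad T_2(y)\le\rho_\lambda+7\varepsilon.$$
So $[x,x']$ covers $y$. □

**Step 5.** Merge the bands.

*Proof of Theorem 2.2.* If $P\ge r/\varepsilon$, cover $X_r$ by singletons as in Step 0. Otherwise use Propositions 3.5 and 3.7. In either case the number of segments is
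$$O\big(\sqrt{Pr/\varepsilon}\big)=O\big(\operatorname{area}(W_r)^{1/2}\,r^{-1/4}\varepsilon^{-3/4}\big).\tag{3.1}$$

We always have $\operatorname{area}(W_r)\le49$. The bands with $r\ge\varepsilon^{1/5}$ therefore need $O(\varepsilon^{-1/20}\varepsilon^{-3/4})=O(\varepsilon^{-4/5})$ segments in total. The remaining points have $T_2<2\varepsilon^{1/5}$, and are covered by $O(\varepsilon^{-4/5})$ singletons.

Suppose now that $A$ is a union of $m$ closed convex sets $R_i$. Each point of $W_r$ lies outside $A$ and within $3r$ of one of the sets $R_i\cap[-6,7]^2$. These are convex and of bounded perimeter, so Steiner's formula gives $\operatorname{area}(W_r)\le C\min\{1,mr\}$. The sum of (3.1) over dyadic $r\ge\varepsilon$ is then $O(m^{1/4}\varepsilon^{-3/4})$. The remaining points have $T_2<2\varepsilon$, and need $O(1)$ singletons. □

REMARK 3.8. If $S$ is a union of $k$ compact convex sets, for instance a triangulated polygon, the pieces can be treated separately. This gives an ε-dominating family at most $k$ times as large. Theorem 2.2 bounds the size of the family and makes no claim about running time.

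## 4. Worst-case examples

Let
$$v(t)=\sup\{T_2(x):x\in S,\ T_1(x)\le t\},$$
with $\sup\emptyset=-\infty$. An open interval $(a,b)$ is an *ε-tooth* if, for some $\theta\in(0,1)$,
$$v((1-\theta)a+\theta b)>(1-\theta)\,v(a+2\varepsilon)+\theta\,v(b+2\varepsilon)+2\varepsilon.$$

LEMMA 4.1. *(a) If there are $N$ disjoint ε-teeth, every ε-approximation made of segments uses at least $N/2$ of them.*

*(b) If two instances with functions $v$ and $\tilde v$ have a common ε-approximation, then $v(t)\le\tilde v(t+2\varepsilon)+2\varepsilon$ for all $t$.*

*Proof.* Part (b) follows by applying the definition twice.

For (a), let $(a,b)$ be a tooth and $t=(1-\theta)a+\theta b$. For a segment σ of the approximation, put $v_\sigma(\cdot)=\sup\{z_2:z\in\sigma,\ z_1\le\cdot\,\}$. Every segment satisfies $v_\sigma(\cdot)\le v(\cdot+\varepsilon)+\varepsilon$, and some segment satisfies $v_\sigma(t+\varepsilon)\ge v(t)-\varepsilon$.

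If neither endpoint of this segment had its first coordinate in $(a+\varepsilon,b+\varepsilon)$, then $v_\sigma$ would be finite and affine on $[a+\varepsilon,b+\varepsilon]$. This would contradict the tooth inequality. So each tooth accounts for a different endpoint. □

### 4.1. MANY RESIDENTS

EXAMPLE 4.2. For an integer $n\ge2$ put
$$N=n^4,\quad r=\frac1{4n},\quad \eta=\frac1{2n^3},\quad \tau=\frac1{n^4},\quad \Delta=\frac1{8n^5}.$$
Divide $S=[0,1]^2$ into $n$ rows of $n^3$ cells, each of width $2\eta$ and height $4r$. Number their centres $x_0,\dots,x_{N-1}$ from left to right, row by row from the bottom. Let $T_1(\xi,\zeta)=\xi/n+\zeta$. Then the values $t_k=T_1(x_k)$ increase in steps of τ.

Choose bits $b_k\in\{0,1\}$ and set $\omega_k=r+(k+b_k)\Delta$. This sequence is non-decreasing, lies in $[r,3r/2]$, and satisfies $|\omega_l-\omega_k|\le2|l-k|\Delta$. Let $A$ consist of the $4N$ points
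$$x_k+(\pm\eta/2,\pm\omega_k).$$
Writing $\rho(w)=\sqrt{w^2+\eta^2/4}$, we claim that
$$v(t)=\rho(\omega_k)\qquad\text{for }t_k\le t<t_k+3\tau/8.\tag{4.1}$$

First we check that $T_2(x_k)=\rho(\omega_k)$. The residents of cell $k$ are at exactly this distance from $x_k$. Those of other rows are at least $5r/2$ away vertically and $\eta/2$ away horizontally. Those of a cell $l$ in the same row, with $d=|l-k|\ge1$, are at squared distance at least
$$\tfrac94d^2\eta^2+\omega_l^2\ \ge\ \tfrac14\eta^2+2d\eta^2+\omega_k^2-6dr\Delta\ \ge\ \rho(\omega_k)^2,$$
because $\eta^2=8r\Delta$.

Next, let $x=x_l+(\xi,\zeta)$ lie in cell $l$ and satisfy $T_2(x)>\rho(\omega_k)$. The residents of cell $l$ show that $\big||\zeta|-\omega_l\big|>\omega_k\ge r$. Since $|\zeta|-\omega_l\le r$, this forces $|\zeta|<\omega_l-\omega_k$. Hence $l>k$, and
$$T_1(x)\ge t_l-\tau/2-2(l-k)\Delta\ge t_k+\tau/2-2\Delta\ge t_k+3\tau/8.$$
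This proves (4.1).

Put $\varepsilon_0=\Delta/20=1/(160n^5)$, and note that $\rho'(w)\ge1/2$ for $w\ge r$. If all $b_k=0$, then (4.1) shows that the $N-1$ disjoint intervals $(t_{k-1}+\tau/4,\,t_k+\tau/4)$ are $\varepsilon_0$-teeth, with $\theta=3/4$. By (4.1) and Lemma 4.1(b), no two of the $2^N$ choices of bits give instances with a common $\varepsilon_0$-approximation. □

### 4.2. ONE RESIDENT

PROPOSITION 4.3. *Let $S=[0,1]^d$ with $d\in\{2,3\}$, and let $A=\{0\}$. Put $h=1/(2N)$ and $t_k=1/4+kh$. Suppose that $x_0,\dots,x_{N-1}\in S$ and $0<\kappa\le1/4$ satisfy*
$$|x_k|^2=t_k,\qquad|x_k-x_l|^2\ge2\kappa\,|t_k-t_l|\quad\text{for all }k,l.\tag{4.2}$$
*Let $\varepsilon_0=\kappa h/16$. Then some convex 4-Lipschitz cost has $N-2$ disjoint $\varepsilon_0$-teeth. Moreover, there are $2^N-1$ such costs no two of which have a common $\varepsilon_0$-approximation.*

*Proof.* For a nonempty set $K$ of indices define
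$$T_1(x)=\min_\lambda\Big\{\sum_k\lambda_kt_k+4\Big|x-\sum_k\lambda_kx_k\Big|\Big\},$$
where λ ranges over the probability vectors supported on $K$. This cost is convex and 4-Lipschitz. Since $T_1(x_k)\le t_k$, we have $v(t_k)\ge\sqrt{t_k}$ for $k\in K$.

Let $D(t)=\min_{k\in K}|t-t_k|$. Given $x\in S$, take an optimal λ and put $\bar t=\sum\lambda_kt_k$, $\bar x=\sum\lambda_kx_k$ and $\delta=|x-\bar x|$. By (4.2) and Jensen's inequality,
$$|\bar x|^2=\bar t-\tfrac12\sum_{k,l}\lambda_k\lambda_l|x_k-x_l|^2\le\bar t-\kappa\sum_k\lambda_k|t_k-\bar t|\le\bar t-\kappa D(\bar t).$$
Also $|x|^2\le|\bar x|^2+3\delta$ and $T_1(x)=\bar t+4\delta$. The function $t-\kappa D(t)$ has slope at least $3/4$. It follows that, wherever $v$ is finite,
$$v(t)^2\le t-\kappa D(t).\tag{4.3}$$

Let $K$ contain all indices, and let $1\le k\le N-2$. At the two points $t_k\pm h/2+2\varepsilon_0$ we have $D\ge h/2-2\varepsilon_0$. By (4.3) and the concavity of the square root, the mean of the values of $v$ at these points is at most
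$$\sqrt{t_k-\kappa h/2+3\varepsilon_0}=\sqrt{t_k-5\varepsilon_0}<\sqrt{t_k}-2\varepsilon_0.$$
So $(t_k-h/2,\,t_k+h/2)$ is an $\varepsilon_0$-tooth, with $\theta=1/2$.

For general $K$ and $k\notin K$, inequality (4.3) gives $v(t_k+2\varepsilon_0)<\sqrt{t_k}-2\varepsilon_0$. By Lemma 4.1(b), different sets $K$ have no common $\varepsilon_0$-approximation. □

EXAMPLE 4.4. Let $d=2$ and $N=n^3$. Take
$$x_k=\sqrt{t_k}\,(\cos\varphi_k,\sin\varphi_k),\qquad\varphi_k=(k\bmod n^2)/n^2.$$
If $|k-l|\le n^2/2$, then
$$|x_k-x_l|\ge|\varphi_k-\varphi_l|/4\ge|k-l|/(4n^2).$$
If $|k-l|>n^2/2$, then
$$|x_k-x_l|\ge|t_k-t_l|/2=|k-l|/(4n^3).$$
In both cases $|x_k-x_l|^2\ge|k-l|/(32n^4)$. Thus (4.2) holds with $\kappa=1/(32n)$, and $\varepsilon_0=2^{-10}n^{-4}$. □

*Proof of Theorem 2.3.* In Example 4.2 or 4.4, take the largest $n$ with $\varepsilon_0\ge8\varepsilon$. Then $N$ is of order $\varepsilon^{-4/5}$ or $\varepsilon^{-3/4}$, respectively. It remains to put the costs into the stated form.

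Divide $T_1$ by $L$, where $L=\sqrt{1+n^{-2}}$ in the first example and $L=4$ in the second. On $S$, the result is within $\varepsilon/2$ of a maximum of finitely many affine functions $q_i\cdot x+\beta_i$ with $0<|q_i|\le1$. In the first example it is a single such function, with $|q_1|=1$.

Put $w_i=|q_i|$ and $a_i=-(M+\beta_i)q_i/|q_i|^2$. As $M\to\infty$,
$$w_i|x-a_i|-M\to q_i\cdot x+\beta_i\qquad\text{uniformly on }S.$$
So for one large $M$, common to the finitely many instances, the cost $\max_iw_i|x-a_i|$ is within ε of $M+T_1/L$ on $S$.

The map $z\mapsto(L(z_1-M),z_2)$ preserves segments. It sends an ε-approximation for the new cost to a $2L\varepsilon$-approximation for $T_1$, and $2L\varepsilon\le\varepsilon_0$. Both assertions now follow from Lemma 4.1(a), Example 4.2 and Proposition 4.3. □

*Proof of Theorem 2.4.* We use a Cantor-type arrangement, in the spirit of Whitney (1935). Fix $0<\beta<1/2$ and let $N=4^n$. List the points
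$$y=\sum_{i=1}^n(1-\beta)\beta^{i-1}d_i,\qquad d_i\in\{0,1\}^2,$$
in lexicographic order of their digits, as $y_0,\dots,y_{N-1}$.

If $y_k$ and $y_l$ first differ in digit $i$, then $|y_k-y_l|\ge(1-2\beta)\beta^{i-1}$ and $|k-l|<4^{n-i+1}$. Since $4\beta^2<1$, this gives
$$|y_k-y_l|^2\ge(1-2\beta)^2\beta^{2n}|k-l|.$$
Put $x_k=\sqrt{t_k}\,(y_k,1)/|(y_k,1)|$. Then $|x_k-x_l|\ge c|y_k-y_l|$, so (4.2) holds with $\kappa=c_\beta(4\beta^2)^n$ for some $0<c_\beta\le1/4$.

Proposition 4.3 gives $4^n-2$ disjoint teeth at tolerance $\varepsilon_0=c_\beta\beta^{2n}/32$. Divide the cost by 4, and take the largest $n$ with $\varepsilon_0\ge4\varepsilon$. By Lemma 4.1(a), the number of segments needed is at least of order $\varepsilon^{-\log2/\log(1/\beta)}$. This exponent tends to 1 as $\beta\to1/2$. □

REMARK 4.5. In each family of Theorem 2.3, all outcomes lie in one square of bounded side. For instances with outcomes in a given such square, rounding the chord endpoints in Theorem 2.2 encodes an ε-approximation in $O(\varepsilon^{-4/5}\log(1/\varepsilon))$ bits. For a fixed number of convex regions, $O(\varepsilon^{-3/4}\log(1/\varepsilon))$ bits suffice. By Theorem 2.3, no other format, such as conic arcs or splines, can save more than the logarithmic factor in the worst case.

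REMARK 4.6. Our bounds match for fixed $m$, and for $m$ of order $\varepsilon^{-4/5}$ or more. We have not determined the exact dependence on $m$ between these two ranges.
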